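# How Many Switching Modes Does a Traffic Matrix Need? A Threshold at $n^2/2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** In TDMA switching, an $n\times n$ traffic matrix has to be covered by a weighted sum of permutation matrices. The smallest possible total weight is the maximum line sum $t$, and it is classical that up to $n^2-2n+2$ matrices are needed to attain it. We determine the worst-case number for integer matrices asymptotically, as $n\to\infty$ and $t/n^2\to\infty$. It is $(1+z^2+o(1))\,n^2/2$, where $z\in[0,1)$ solves $-\ln(1-z)-z=(\ln t)/n$. In particular, asymptotically half of the classical number suffices when the entries have $o(n)$ digits. The upper bound is achieved by a polynomial algorithm. For arbitrary real traffic we deduce a sharp threshold. With $\alpha n^2$ matrices and fixed $\alpha$, the worst-case relative excess of the total weight over $t$ is of order $1/n$ if $0<\alpha<1/2$. It is exponentially small if $1/2<\alpha<1$, and we find the exact exponent.

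**Key Words:** Matrix decomposition problem, TDMA switching, Birkhoff–von Neumann decomposition, bottleneck assignment problem, edge coloring, worst-case analysis.

## 1 Introduction

### 1.1 Background and Statement of the Problem

A TDMA satellite, like an optical circuit switch, connects $n$ senders to $n$ receivers according to a permutation, its *switching mode*. The demands form a nonnegative $n\times n$ *traffic matrix* $T$. A *decomposition* of $T$ consists of permutation matrices $P^1,\dots,P^q$ and nonnegative real weights $l_1,\dots,l_q$ with

$$T\le\sum_{k=1}^q l_kP^k\qquad\text{(elementwise)}.$$

Its *duration* $d=\sum l_k$ is at least the largest sum $t^*$ of a *line* (row or column) of $T$. We call $(d-t^*)/t^*$ the *relative excess*, and we call the decomposition *duration-optimal* if $d=t^*$.

Since changing the mode costs time, one wants both $d$ and $q$ to be small. Two functions describe what can be guaranteed.

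- $q(n,t)$ is the least $q$ such that every integer $n\times n$ traffic matrix with $t^*=t$ has a duration-optimal decomposition into at most $q$ matrices.
- $\varepsilon(n,Q)$ is the supremum, over all nonzero real $n\times n$ traffic matrices, of the least relative excess attainable with at most $Q$ matrices.

### 1.2 Related Results

Duration-optimal decompositions exist by the theorem of Birkhoff (1946). They need at most $n^2-2n+2$ matrices, see Marcus and Ree (1959) and, for the TDMA problem, Inukai (1979) and Burkard (1985). A dimension count shows that this number is attained, even by integer matrices if their entries may be arbitrarily large; cf. Leep and Myerson (1999) for the integer setting. Brualdi (1982) refines the bound in terms of the zero pattern. For integer matrices one also has the trivial bound $t$, so that

$$q(n,t)\le\min\{t,\;n^2-2n+2\}.\tag{1}$$

Our starting point is the paper of Rote and Vogel (1993), who exploit the dependence on $t$ by scaling the traffic to small integers. They report that the bound $t$ is tight precisely for $t\le((n+1)/2)^2$. They improve it to $\lceil (t+n)/2\rceil$ for matrices without zeros, and they deduce $\varepsilon(n,Q)\le(n-1)/(2Q-2n+1)$ for $Q\ge n$. This raises the question of how $q(n,t)$ passes from about $n^2/4$ to about $n^2$. For $t\ge2n^2$ we know of no earlier upper bound that is asymptotically below $n^2$.

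Guarantees of order $n/Q$ were also obtained for optical switches, see Towles and Dally (2003) for $Q=2n$ and Wu, Yeung, Hamdi, and Li (2009). Minimizing the number of matrices for a given instance is NP-hard (Dufossé and Uçar (2016)). Kulkarni, Lee, and Singh (2017) and Valls, Iosifidis, and Tassiulas (2021) analyze procedures whose error decreases geometrically with the number of matrices. The rate depends on the instance or on $n$: the worst-case estimate of the latter paper removes a fraction $1/n^2$ of the remaining traffic in each step.

### 1.3 Results and Overview

The function

$$f(z)=-\ln(1-z)-z=\frac{z^2}{2}+\frac{z^3}{3}+\cdots$$

is an increasing bijection from $[0,1)$ to $[0,\infty)$. Throughout the paper, $z=z(n,t)$ is defined by

$$n\,f(z)=\ln t.\tag{2}$$

Our main result (theorem 2) is that

$$q(n,t)=\bigl(1+z^2+o(1)\bigr)\frac{n^2}{2}\qquad\text{as } n\to\infty \text{ and } t/n^2\to\infty .$$

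Thus $q(n,t)$ has a long plateau at $n^2/2$, which extends from $t\gg n^2$ through all subexponential $t$. On this plateau (1) is too large by a factor of two. The value $n^2$ is approached only when $(\log t)/n\to\infty$.

For real traffic and $Q=\lfloor\alpha n^2\rfloor$ with fixed $\alpha$, theorem 3 gives

$$\varepsilon(n,Q)=\begin{cases}\Theta(1/n)&\text{if }0<\alpha<1/2,\\[2pt] \exp\bigl(-(f(\sqrt{2\alpha-1})+o(1))\,n\bigr)&\text{if }1/2<\alpha<1.\end{cases}$$

So the guarantee of Rote and Vogel has the right order for every fixed $\alpha<1/2$, and it can be improved exponentially for every fixed $\alpha>1/2$.

Section 2 proves the upper bound, for all $t$, by a deterministic polynomial algorithm which uses integer weights. Section 3 proves the lower bounds, which hold for real weights, and derives the threshold. Section 4 says what remains open.

## 2 The Algorithm

A nonnegative matrix is *balanced* if all its line sums are equal. We write $x^+=\max\{x,0\}$. Unless stated otherwise, implied constants are absolute and $n$ is sufficiently large. We use three standard facts, all with polynomial algorithms.

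**(F1)** An integer traffic matrix can be raised to a balanced integer matrix with any prescribed integer line sum $\ge t^*$.

**(F2)** (Birkhoff's algorithm.) A balanced integer matrix $A$ with line sum $s>0$ and $m$ positive entries equals a sum of at most $\min\{m,s\}$ permutation matrices with positive integer weights. Hence some permutation meets only entries $\ge s/n^2$. Also, by averaging, for any costs $c_{ij}$ some permutation within the support of $A$ has cost at most $\sum c_{ij}a_{ij}/s$.

**(F3)** A loopless multigraph of maximum degree $\Delta$ can be partitioned greedily into at most $2\Delta$ matchings. If it is bipartite, $\Delta$ matchings suffice (König's theorem).

Birkhoff's algorithm spends one permutation matrix on each entry. Our aim is to spend only one on each *pair* $\{i,j\}$, $i\ne j$, that is, on the positions $(i,j)$ and $(j,i)$ together.

For a matching $M$ in the complete graph on $\{1,\dots,n\}$, let $P^M$ be the permutation matrix which exchanges the ends of each edge of $M$ and fixes all other indices. Let $Y$ be a symmetric nonnegative integer matrix with zero diagonal. A *representation* of $Y$ is a list of nonempty matchings with positive integer weights such that $y_{ij}$ equals the total weight of the matchings containing $\{i,j\}$. Its *size* is the number of matchings.

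If the diagonal of the traffic matrix were very heavy, we could represent the smaller entries of all pairs and remove them with the matrices $P^M$. One entry per pair would remain. The difficulty is that the best diagonal may carry only a fraction $O(1/n^2)$ of the traffic. We therefore put the diagonal in reserve and first make everything else small. Globally, the algorithm is as follows.

*Input:* An integer traffic matrix $T$ with $t^*=t\ge1$.

(a) Make $T$ balanced with line sum $t$. If $t\le n^2/2$, apply (F2) and stop.

(b) Subtract a few matrices and renumber the columns, so that in almost every pair either one entry is tiny or both are large.

(c) Reserve part of the diagonal and the tiny entries. Decompose the rest until it is tiny too, while keeping the large pairs positive.

(d) Return the reserve and remove the smaller entry of every pair by means of a representation.

(e) Finish by (F2).

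In sections 2.1–2.3 we assume $t>n^2/2$ and use the parameters

$$N=\lceil n^{5/3}/\ln n\rceil,\qquad \tau=t/n^5,\qquad w=\lceil t/(2n^2)\rceil .$$

Note that $t/(2n^2)\le w\le 3t/n^2$. In a matrix $A$, the *value* of the pair $\{i,j\}$ is $\min\{a_{ij},a_{ji}\}$. The pair is *small* if its value is at most $\tau$, *large* if its value is at least $t/N$, and *medium* otherwise. The pairs depend on the numbering of the columns.

### 2.1 Choosing the Diagonal: Bottleneck Assignment

**Lemma 1:** By subtracting $O(n^{5/3}\log^2n)$ permutation matrices with integer weights from $T$ and renumbering the columns, we can obtain a balanced matrix $A$ which has line sum at least $t/2$, diagonal entries at least $w$, and fewer than $n^{5/3}$ medium pairs.

*Proof:* We repeat the following round as long as the line sum is at least $t/2$. By (F2) and integrality, a bottleneck assignment meets only entries $\ge w$. Renumber the columns to make it the diagonal. If fewer than $n^{5/3}$ pairs are medium, stop.

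Otherwise, label every medium pair, of value $a$ say, with the largest power of two not exceeding $\min\{a,w\}$. The labels are integers in $(\tau/2,w]$, so there are $O(\log n)$ different labels. Some label $l$ occurs on $\Omega(n^{5/3}/\log n)$ pairs. A maximal matching $M$ among these pairs has $\Omega(n^{2/3}/\log n)$ edges. Subtract $lP^M$; no entry becomes negative.

To count the rounds, charge the smaller entry of each pair in $M$. (Entries keep their identity when columns are renumbered.) A charged entry lies between $\tau$ and $t/N$, and it loses at least $w/2$ or at least half of its value. Since entries never increase, each is charged at most

$$\frac{2t}{Nw}+O(\log n)=O(n^{1/3}\log n)$$

times. There are thus $O(n^{7/3}\log n)$ charges, and hence $O(n^{5/3}\log^2n)$ rounds.

Each round has weight at most $3t/n^2$, so all rounds together have weight $o(t)$. Therefore the line sum never falls below $t/2$, and the procedure ends with the required matrix. ■

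### 2.2 Protecting Large Entries: Linear Assignment

We next steer Birkhoff's algorithm so that almost none of its steps are spent on large entries. As in the Birkhoff+ algorithm of Valls, Iosifidis, and Tassiulas (2021), the choice of the permutation is guided by the gradient of a barrier function. Our barrier measures each entry relative to the current line sum.

**Lemma 2:** Let a balanced integer matrix with line sum $s_0>0$ be given, together with a set $S$ of positions whose entries are at least $s_0/N$. We can subtract permutation matrices with integer weights until a balanced matrix $R$ with line sum at most $s_0/n^5$ is left, in such a way that, with $O(N\log^3n)$ exceptions, every step turns a positive entry outside $S$ into zero.

*Proof:* Put $p=\lceil\ln n\rceil$, $K=300Np^2$, and $\delta=1/(12p^2)$. For the current matrix $(a_{ij})$, with line sum $s$, define

$$x_{ij}=s/a_{ij}\quad\text{for }(i,j)\in S,\qquad \Phi=\sum_S x_{ij}^{\,p}.$$

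Initially $\Phi\le n^2N^p\le(e^2N)^p$. We shall maintain

$$\Phi\le(e^3N)^p,\quad\text{and hence}\quad x_{ij}\le21N.\tag{3}$$

While $s>s_0/n^5$ and $s\ge K$, perform the following step. Give cost $x_{ij}^{p+1}$ to the positions in $S$ and cost $0$ to the others, and find a cheapest permutation $P$ within the support. By (F2),

$$\sum_{P\cap S}x_{ij}^{p+1}\le\sum_S x_{ij}^{p+1}\,\frac{a_{ij}}s=\Phi.\tag{4}$$

Let $l$ be the minimum of $\lfloor s/K\rfloor$ and the entries on $P\setminus S$. Subtract $lP$.

Write $\lambda=l/s\le1/K$. By (3) we have $l/a_{ij}=\lambda x_{ij}\le\delta$ on $S$, so these entries stay positive. For $0\le y\le\delta$, Bernoulli's inequality gives

$$(1-y)^{-p}\le\frac1{1-py}\le1+py(1+2p\delta).$$

The step multiplies $x_{ij}$ by $(1-\lambda)/(1-\lambda x_{ij})$ on $P\cap S$ and by $1-\lambda$ on $S\setminus P$. By (4), the new value of $\Phi$ is therefore at most

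$$(1-\lambda)^p\bigl(1+p\lambda(1+2p\delta)\bigr)\Phi\le e^{2p^2\delta\lambda}\,\Phi=e^{\lambda/6}\,\Phi .$$

Each step multiplies $s$ by $1-\lambda\le e^{-\lambda}$, and $s>s_0/n^5$ held before the current step. So the values $\lambda$ up to and including the current step add up to at most $5\ln n+1\le6p$. Thus $\Phi$ has grown by a factor of at most $e^p$, and (3) is preserved.

A step with $l=\lfloor s/K\rfloor$ has $\lambda\ge1/(2K)$, so there are at most $12pK$ such steps. Every other step turns an entry outside $S$ into zero. If the loop ends with $s<K$, we reach $R=0$ in fewer than $K$ further steps by (F2). The number of exceptional steps is $O(pK)=O(N\log^3n)$. ■

### 2.3 One Matrix for Each Pair

**Lemma 3:** We can compute a symmetric nonnegative integer matrix $Y$, with zero diagonal and entries at most $t$, such that every representation of $Y$ of size $\sigma$ yields a duration-optimal decomposition of $T$, with integer weights, into at most

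$$n^2/2+\sigma+O(n^{5/3}\log^2n)$$

matrices.

*Proof:* Take $A$ from lemma 1. The reserve is the following symmetric matrix $B$. For a small pair, $b_{ij}=b_{ji}$ is the value of the pair. All other off-diagonal entries are $0$, and the diagonal makes all line sums equal to $w$. Since $n\tau\le w/2$, we have $w/2\le b_{ii}\le w$. Hence $0\le B\le A$.

Apply lemma 2 to the balanced matrix $A-B$, letting $S$ consist of both positions of every large pair of $A$. This is allowed because the line sum is at most $t$. There are $O(n^{5/3}\log^2n)$ exceptional steps, and the remainder $R$ has line sum at most $\tau$. It remains to decompose $B+R$. For $i\ne j$ put

$$y_{ij}=b_{ij}+\min\{r_{ij},r_{ji}\}\le2\tau .$$

Given a representation of $Y$, subtract $lP^M$ from $B+R$ for each of its matchings $M$, where $l$ is the weight of $M$. The matchings are nonempty, so their total weight is at most

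$$\sum_{i<j}y_{ij}\le n^2\tau\le w/2.$$

Thus the diagonal stays nonnegative. We obtain a balanced matrix $R'$ with off-diagonal entries $r'_{ij}=(r_{ij}-r_{ji})^+$. We decompose it by (F2), using at most one matrix for each positive entry.

It remains to count two kinds of positions: those which are emptied by non-exceptional steps of lemma 2, and those which are positive in $R'$. The diagonal contributes at most $2n$. An off-diagonal position of either kind is positive in $A-B$. It cannot be of both kinds, because $r'_{ij}\le r_{ij}$. Now consider the pairs of $A$.

- A small pair has at most one positive entry in $A-B$, so it contributes at most $1$.
- A large pair lies in $S$, so it has no position of the first kind. It has at most one of the second kind.
- A medium pair contributes at most $2$.

The total is at most $\binom n2+n^{5/3}+2n$. All weighted matrices together sum exactly to the balanced matrix of step (a), so the duration is $t$. ■

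### 2.4 The Symmetric Part: Greedy Cutting and Edge Coloring

Binary expansion and (F3) give a representation of $Y$ of size $O(n\log t)$. Together with lemma 3, this already proves the bound $(1/2+o(1))n^2$ for $\log t=o(n)$. For exponentially large $t$ we need a more economical method. We shall cut the entries into integer *pieces* and, for each size of piece, color the multigraph formed by the pieces of that size.

The first lemma says that entries of roughly equal magnitude are cheap.

**Lemma 4:** Let $b\le n$ be a positive integer. A symmetric nonnegative integer matrix with zero diagonal whose positive entries lie in $[b,2b)$ has a representation of size at most $40n$.

*Proof:* Process the pairs one at a time. We cut a positive entry $y$ into two pieces $h$ and $y-h$, with $0\le h<b$. Call a size *full* at a vertex if at least $8n/b$ pieces of this size already belong to pairs containing the vertex. A vertex has fewer than $2n$ pieces, and hence fewer than $b/4$ full sizes.

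Each full size at either end of the current pair rules out at most two values of $h$. Fewer than $b$ values are ruled out, so we can always avoid full sizes. In the end, the pieces of any one size form a multigraph of maximum degree at most $8n/b+2$. Discard the pieces of size $0$. By (F3), the sizes $1,\dots,2b-1$ need at most $2b\cdot2(8n/b+2)\le40n$ matchings. ■

The second lemma treats disjoint stars, which we regard as lists of numbers. Its procedure is the greedy bottleneck rule (method II of Rote and Vogel) in a setting without column conflicts. With $z$ from (2), put

$$\kappa=(1-z)n,\qquad\varphi(D)=\sum_{j=1}^D\Bigl(1-\frac\kappa j\Bigr)^+ .$$

**Lemma 5:** Let at most $n$ lists of positive integers smaller than $b$ be given, where list $v$ has $D_v<n$ members. We can cut the numbers into positive integer pieces and find integers $g_1,\dots,g_{b-1}\ge0$ such that every list has at most $g_l$ pieces of size $l$, and

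$$\sum_l g_l\le\kappa\ln b+\sum_v\varphi(D_v)+2n .$$

*Proof:* Add at most one dummy member to each list, raising all totals to the largest one. The common total $s$ is initially less than $nb$.

In each step, let $l$ be the smallest of the list maxima, and cut a piece of size $l$ from a largest member of every list. All totals drop by $l$. One list has no dummy, so $l<b$. Continue until $s=0$, let $g_l$ count the steps with size $l$, and discard the pieces of dummies.

In each step, choose a list $v$ whose maximum is $l$. If it has $j$ positive members before the step, label the step $(v,j)$. This list loses a positive member, so no label occurs twice, and $j\le D_v+1$. Moreover $l\ge s/j$, so the step multiplies $s$ by at most $e^{-1/j}$.

Call a step *early* if it leaves $s\ge n$. The sum of $1/j$ over the early steps is at most $\ln b$. Summing $1\le\kappa/j+(1-\kappa/j)^+$ over these steps, we find that their number is at most

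$$\kappa\ln b+\sum_v\varphi(D_v+1)\le\kappa\ln b+\sum_v\varphi(D_v)+n.$$

At most $n$ steps are not early. ■

We now reduce a general symmetric matrix to these two cases.

**Lemma 6:** A symmetric nonnegative integer matrix with zero diagonal and entries at most $t$ has a representation of size at most

$$\frac{z^2n^2}2+O\Bigl(\frac{n\log t}{\log n}+n^{5/3}\log n\Bigr).$$

*Proof:* Let $b=\lceil n^{1/6}\rceil$. Write every entry in the form

$$y=d_0+d_1b+\dots+d_kb^k,\qquad b\le d_0,\dots,d_{k-1}<2b,\quad0\le d_k<b .$$

To obtain this form, as long as $y\ge b$, take the $d\in[b,2b)$ with $d\equiv y\pmod b$ and replace $y$ by $(y-d)/b\ge0$. (For $b=10$, the number $4071$ gets the digits $11,16,19,2$.) At most $W=1+\lfloor\ln t/\ln b\rfloor$ places occur. We treat each place $k$ separately and multiply the resulting weights by $b^k$.

By lemma 4, the digits other than the leading ones need $O(n)$ matchings per place. Let $G_k$ be the graph of the pairs whose leading digit is nonzero and stands in place $k$. The graphs $G_k$ are edge-disjoint.

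*Dense places.* Fewer than $n^{2/3}$ of the graphs $G_k$ have more than $n^{4/3}$ edges. For each of them, binary expansion of the leading digits and (F3) give $O(n\log n)$ matchings. The total is $O(n^{5/3}\log n)$.

*Sparse places.* Suppose that $G_k$ has at most $n^{4/3}$ edges. Call a vertex a *hub* if its degree in $G_k$ exceeds $n^{2/3}$. There are at most $2n^{2/3}$ hubs. Hence the edges which join two hubs or two non-hubs form a graph of maximum degree at most $2n^{2/3}$. We cut their digits into unit pieces, which need at most $4n^{2/3}b=O(n)$ matchings.

Assign each remaining edge to its hub, and let $D_{v,k}$ be the number of edges assigned to $v$. Apply lemma 5 to the lists of digits at the hubs. The pieces of size $l$ form a bipartite multigraph in which hubs have degree at most $g_l$ and non-hubs have degree at most $n^{2/3}b$. By (F3), all sizes together need at most

$$\sum_l g_l+n^{2/3}b^2\le\kappa\ln b+\sum_v\varphi(D_{v,k})+O(n)$$

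matchings.

*Summation.* Since $W\ln b\le\ln t+\ln b$, the size of the whole representation is at most

$$\kappa\ln t+\sum_{v,k}\varphi(D_{v,k})+O\bigl(nW+n^{5/3}\log n\bigr),\tag{5}$$

where $k$ runs through the sparse places. We claim that

$$\sum_{v,k}\varphi(D_{v,k})\le\sum_{D=0}^{n-1}\varphi(D).\tag{6}$$

We have $\varphi(0)=0$, and the increments of $\varphi$ are nonnegative and nondecreasing. Hence $\varphi$ is a nonnegative combination of the functions $(D-c)^+$ with integer $c\ge0$, and it suffices to prove (6) for these.

Put $D_v=\sum_kD_{v,k}$, and let $r$ be the number of vertices with $D_v>c$. Every pair is assigned at most once, and $r$ vertices meet only $(n-1)+\dots+(n-r)$ pairs, as in Landau's inequality for tournaments. Therefore

$$\sum_{v,k}(D_{v,k}-c)^+\le\sum_v(D_v-c)^+\le\sum_{i=1}^r(n-i-c)\le\sum_{D=0}^{n-1}(D-c)^+,$$

which proves (6).

The right side of (6) equals $\sum_{j=1}^{n-1}(n-j)(1-\kappa/j)^+$. As a function of real $j\in(0,n]$, the summand is unimodal and at most $n$. So the sum exceeds by at most $n$ the integral

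$$\int_\kappa^n(n-x)\Bigl(1-\frac\kappa x\Bigr)dx=\frac{(n-\kappa)^2}2-\kappa\Bigl(n\ln\frac n\kappa-n+\kappa\Bigr)=\frac{z^2n^2}2-\kappa\,nf(z).$$

By (2), the last term cancels the term $\kappa\ln t$ in (5). ■

### 2.5 The Upper Bound

**Theorem 1:** Every integer $n\times n$ traffic matrix with maximum line sum $t\ge1$ has a duration-optimal decomposition, with integer weights, into at most

$$(1+z^2)\frac{n^2}2+O\Bigl(n^{5/3}\log^2n+\frac n{\log n}\min\{\log t,\ n\log\log n\}\Bigr)$$

permutation matrices. The error term is $o(n^2)$ uniformly in $t$. The decomposition can be found deterministically in time polynomial in $n$ and $\log t$.

*Proof:* For $t\le n^2/2$, step (a) suffices. Otherwise lemmas 3 and 6 give the bound with $\log t$ in place of the minimum.

If $\ln t>n\ln\ln n$, then $-\ln(1-z)\ge f(z)>\ln\ln n$, and so $(1+z^2)/2\ge z>1-1/\ln n$. In this case the at most $n^2$ matrices provided by (F2) meet the bound. We run both methods and keep the better result.

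The procedures consist of polynomially many assignment problems, edge colorings, and arithmetic operations. All numbers involved, including the costs in lemma 2, have polynomial length. ■

## 3 Lower Bounds and the Threshold

We construct balanced matrices in which the upper triangle forces about $n^2/2$ permutation matrices and the lower triangle forces about $z^2n^2/2$ others.

If $T$ is balanced with line sum $t$, the entries of $\sum l_kP^k-T$ are nonnegative and add up to $n(d-t)$. We call them the *surpluses* of the decomposition. We also use the $n$ cyclic shift matrices, whose sum is the all-ones matrix.

### 3.1 The Upper Triangle

A block of about $n^2/4$ positions, no two of which lie on a common permutation within the support, is the classical source of lower bounds, cf. Brualdi (1982). We use many such blocks and give them different magnitudes, so that a permutation matrix can be useful in essentially only one of them.

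**Lemma 7:** Let $2\le m\le n$ and $t\ge n^2m^m$ be integers. There is a balanced integer matrix $H$ with line sum $t$, and with $h_{ij}=0$ for $j\le i-2$, such that every decomposition of $H$ satisfies

$$q\ge\frac{n^2}2-\frac{2n^2}m-n(d-t).$$

*Proof:* Divide $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_m$ whose lengths differ by at most one. Define the blocks

$$X_a=I_a\times(I_{a+1}\cup\dots\cup I_m),\qquad a=1,\dots,m-1,$$

and let $X$ be their union. An index shares its interval with at most $n/m$ others, so

$$|X|\ge\frac n2\Bigl(n-1-\frac nm\Bigr)\ge\Bigl(1-\frac2m\Bigr)\frac{n^2}2 .$$

For each $(i,j)\in X_a$, take the cyclic permutation $i\to j\to j-1\to\dots\to i$ with weight $m^a$. These weights add up to at most $t$. Let $H$ be the sum of these weighted permutation matrices and of the multiple of the identity which makes the line sum $t$. Then $H$ vanishes below the subdiagonal, and $h_{ij}=m^a$ on $X_a$.

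Consider any decomposition of $H$. Let $E_1$ be its total surplus on $X$, and $E_2$ its total surplus below the subdiagonal, so that $E_1+E_2\le n(d-t)$. Call a position in $X$ *clean* if its surplus is at most $1$. At least $|X|-E_1$ positions are clean.

A permutation matrix of weight $l$ earns the *credit* $l/m^a$ for every clean position of $X_a$ which it contains. Since every position is covered, the total credit is at least $|X|-E_1$.

Take a matrix $P$ of the decomposition, with weight $l$ and with $\nu$ ones below the subdiagonal. Let $c=\max I_a$. The number of ones of $P$ with $i\le c<j$ equals the number with $j\le c<i$. All the latter positions except $(c+1,c)$ lie below the subdiagonal. Hence $P$ has at most $1+\nu$ ones in each block $X_a$.

If $P$ earns any credit, let $X_{a_0}$ be the first block in which it does. Cleanness gives $l\le m^{a_0}+1$, and so

$$\sum_{a\ge a_0}\frac l{m^a}\le\frac l{m^{a_0}}\cdot\frac m{m-1}\le\min\Bigl\{\frac{m+1}{m-1},\ l\Bigr\}.$$

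The credit of $P$ is therefore at most $(m+1)/(m-1)+\nu l$. Over the whole decomposition, the products $\nu l$ add up to $E_2$. Consequently

$$q\,\frac{m+1}{m-1}\ge|X|-E_1-E_2\ge|X|-n(d-t).$$

Since $1-2/m\le(m-1)/(m+1)\le1$, the lemma follows. ■

### 3.2 The Lower Triangle

We now fill the empty triangle with entries that are far smaller than those of the upper triangle. Every row gets its own magnitude. The ratios of successive magnitudes are chosen to mirror the estimate in lemma 5.

**Lemma 8:** For every integer $t\ge n^{\sqrt n}$ there is a balanced integer matrix $T$ with line sum $t$ such that every decomposition of $T$ with duration at most $t+1/n$ satisfies

$$q\ge(1+z^2)\frac{n^2}2-O(n^{3/2}\log n).$$

*Proof:* Put $L=\ln t-\sqrt n\ln n\ge0$, define $z_0$ by $nf(z_0)=L$, and let $k=\lceil(1-z_0)n\rceil$. Set

$$y=2ne^L,\qquad y_k=2n,\qquad y_{r+1}=\frac rk\,y_r\quad(k\le r\le n-2).$$

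The sequence $y_r$ is nondecreasing. It is bounded by $y$, because

$$\ln\frac{y_r}{2n}\le\int_k^n\ln\frac xk\,dx=nf\Bigl(1-\frac kn\Bigr)\le L .$$

Let $\Lambda=\lceil n^3y\rceil$, and write $t=\Lambda t_0+c$ with integers $t_0$ and $c$, where $\Lambda\le c<2\Lambda$. We have $t/\Lambda\ge n^{\sqrt n}/(3n^4)$. For large $n$ this implies $t_0\ge n^2m^m$ with $m=\lfloor\sqrt n\rfloor$. Let $H$ be the matrix of lemma 7 for $m$ and $t_0$.

Define a symmetric matrix $C$ by

$$c_{r+2,j}=c_{j,r+2}=\lfloor y_r\rfloor-1\qquad(k\le r\le n-2,\ \ 1\le j\le r).$$

Its other off-diagonal entries are $0$, and its diagonal makes all line sums equal to $c$. This is possible because $ny\le c$. Put

$$T=\Lambda H+C.$$

Consider a decomposition of $T$ with $d\le t+1/n$. Every surplus is at most $1$. We may assume $q\le n^2$. Call a matrix of the decomposition *short* if its weight is at most $y$, and *long* otherwise.

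*Long matrices.* The short matrices have total weight at most $n^2y$. Replace them by the $n$ cyclic shifts, each with weight $n^2y$. The result still covers $T\ge\Lambda H$, and its duration is at most $t+1+n^3y\le\Lambda(t_0+4)$. Divide all weights by $\Lambda$ and apply lemma 7. It follows that the number of long matrices is at least

$$\frac{n^2}2-\frac{2n^2}m-5n=\frac{n^2}2-O(n^{3/2}).$$

*Short matrices.* For $k\le r\le n-2$, let $V_r$ be the total weight of the matrices whose weight is at most $y_r$. The first $r$ entries in row $r+2$ of $T$ are equal to $\lfloor y_r\rfloor-1$, since $H$ vanishes there. By the bound on the surplus, a matrix which contains one of these positions has weight at most $y_r$. No matrix contains two of them. Hence

$$V_r\ge r(y_r-2)\ge(1-1/n)\,r\,y_r.\tag{7}$$

Now consider the sum

$$\Sigma=\sum_{r=k}^{n-2}V_r\Bigl(\frac1{y_r}-\frac1{y_{r+1}}\Bigr).$$

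A matrix of weight $l$ enters only the terms with $y_r\ge l$. Its contribution telescopes to at most $1$, and it is $0$ if the matrix is long. By (7), the number of short matrices is therefore at least

$$\Sigma\ge\Bigl(1-\frac1n\Bigr)\sum_{r=k}^{n-2}r\Bigl(1-\frac kr\Bigr)=\frac{z_0^2n^2}2-O(n).$$

Finally, $f(x)-x^2/2$ is increasing, so $(z^2-z_0^2)/2\le f(z)-f(z_0)=(\ln n)/\sqrt n$. Adding the numbers of long and short matrices proves the lemma. ■

**Theorem 2:** If $n\to\infty$ and $t/n^2\to\infty$, then, with $z$ defined by (2),

$$q(n,t)=\bigl(1+z^2+o(1)\bigr)\frac{n^2}2 .$$

If in addition $\log t=o(n)$, then $q(n,t)\sim n^2/2$. If moreover $(\log t)/(n^{2/3}\log^2n)\to\infty$, then

$$q(n,t)=\frac{n^2}2+(1+o(1))\,n\ln t .$$

*Proof:* The upper bound is theorem 1. For $t\ge n^{\sqrt n}$ the lower bound is lemma 8. For smaller $t$ we have $z^2/2\le f(z)\le(\ln n)/\sqrt n$, and we apply lemma 7 with $d=t$ and with the largest $m\le n$ for which $m^m\le t/n^2$. This $m$ tends to infinity.

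If $\log t=o(n)$, then $z\to0$, and $z^2n^2/2=(1+o(1))\,n\ln t$ by (2). Under the last assumption, lemma 8 applies, and the error terms of theorem 1 and lemma 8 are $o(n\ln t)$. ■

### 3.3 The Trade-off for Real Traffic

The scaling technique of Rote and Vogel turns these results into statements about arbitrary traffic.

**Theorem 3:** Let $\alpha$ be fixed, $Q=\lfloor\alpha n^2\rfloor$, and $n\to\infty$.

(i) If $0<\alpha<1/2$, then $\varepsilon(n,Q)=\Theta(1/n)$, with constants depending on $\alpha$.

(ii) If $1/2<\alpha<1$ and $\zeta=\sqrt{2\alpha-1}$, then

$$\lim_{n\to\infty}\varepsilon(n,Q)^{1/n}=e^{-f(\zeta)}=(1-\zeta)e^{\zeta}.$$

*Proof:* Let $T\ne0$ be a real traffic matrix, and let $u$ be a positive integer. With the unit $F=t^*/u$, the integer matrix $(\lceil t_{ij}/F\rceil)$ has line sums at most $u+n$. Raise it by (F1) to line sum $u+n$, decompose it, and multiply the weights by $F$. This shows that

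$$\varepsilon(n,Q)\le n/u\qquad\text{whenever}\quad q(n,u+n)\le Q.\tag{8}$$

(i) The upper bound follows from (1) and (8) with $u=Q-n$. For the lower bound, put $\gamma=(1/2-\alpha)/2$, fix an integer $m\ge2/\gamma$, and use lemma 7 with $t=n^2m^m$. A decomposition into at most $Q$ matrices has $n(d-t)\ge\gamma n^2$. Its relative excess is therefore at least $\gamma/(m^mn)$.

(ii) Fix $0<\beta<f(\zeta)$ and let $u=\lceil e^{\beta n}\rceil$. Then $z(n,u+n)$ tends to a limit smaller than $\zeta$. By theorem 1, $q(n,u+n)\le Q$ for large $n$, and (8) gives $\varepsilon(n,Q)\le ne^{-\beta n}$.

Next fix $\beta>f(\zeta)$ and let $t=\lceil e^{\beta n}\rceil$. Now $z(n,t)$ tends to a limit larger than $\zeta$. For large $n$, the matrix of lemma 8 has no decomposition into at most $Q$ matrices with duration at most $t+1/n$. Hence $\varepsilon(n,Q)\ge1/(nt)$. Let $\beta$ tend to $f(\zeta)$ from both sides. ■

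*Example:* With $0.49n^2$ switching modes, the worst-case relative excess is of order $1/n$. With $0.75n^2$ modes it is $e^{-(c+o(1))n}$, where $c=f(1/\sqrt2)\approx0.52$. ●

The same threshold appears when Birkhoff's theorem is read as an approximation statement.

**Corollary:** Fix $\alpha$. Let $\eta$ be the least number such that every doubly stochastic $n\times n$ matrix is entrywise within $\eta$ of a convex combination of at most $\alpha n^2$ permutation matrices. As $n\to\infty$, we have $\eta=\Omega(n^{-2})$ if $0<\alpha<1/2$, with a constant depending on $\alpha$. If $1/2<\alpha<1$, we have $\eta^{1/n}\to(1-\zeta)e^\zeta$, where $\zeta=\sqrt{2\alpha-1}$.

*Proof:* Let $A$ be doubly stochastic and $t$ a positive integer. By the integrality of network flows, the entries of $tA$ can be rounded up or down to give a balanced integer matrix with line sum $t$. A duration-optimal decomposition of a balanced matrix has no surplus. Hence $\eta\le1/t$ whenever $q(n,t)\le\alpha n^2$, and the upper bound follows as in theorem 3.

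Conversely, adding the $n$ cyclic shifts with weight $\eta$ to an approximation of $A$ gives a decomposition of $A$ into at most $\alpha n^2+n$ matrices with relative excess $n\eta$. The matrices of lemmas 7 and 8 are multiples of doubly stochastic matrices. So the lower bounds in the proof of theorem 3 apply, with $\alpha$ replaced by any slightly larger constant. ■

## 4 Conclusion

The number $n^2-2n+2$ comes from counting dimensions. An integer matrix can come asymptotically close to it only if its entries are superexponential in $n$. For traffic of subexponential size, the off-diagonal entries can be paired so that each pair costs essentially one switching mode, and lemma 7 shows that this is best possible once $t/n^2\to\infty$.

Our results are asymptotic. Because of the error term $n^{5/3}\log^2n$, theorem 1 improves on (1) only for very large $n$, and we make no claim about switches of practical size. This term arises from balancing lemmas 1 and 2, and we see no reason to believe that it is optimal.

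Two ranges remain open. The first is $t\sim\lambda n^2$ with a constant $\lambda>1/4$. It lies between the range where Rote and Vogel found the bound $t$ to be tight and the plateau of theorem 2. Theorem 1 gives $q(n,t)\le(1/2+o(1))n^2$ there, but we do not know the correct coefficient as a function of $\lambda$. The second is the critical window $Q=(1/2+o(1))n^2$, in which the worst-case relative excess falls from order $1/n$ to an exponentially small value.
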